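# Near-Optimal Misspecified Kernelized Bandit Optimization for All Monotone Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

If the reward is only $\varepsilon$-close to an RKHS, general-purpose kernel bandit algorithms have regret $\widetilde O(\sqrt{n\gamma_n}+\sqrt{\gamma_n}\,n\varepsilon)$, where $\gamma_n$ is the maximum information gain. Domain splitting removes the second factor $\sqrt{\gamma_n}$, but for product and additive kernels it loses the optimal statistical rate.

We treat every stationary kernel whose spectrum is non-increasing in each coordinate. For every $\eta>0$, on an arbitrary action set and without knowledge of $\varepsilon$, we obtain regret
$$O\big(n^{\eta}\sqrt{n\gamma_n}+e^{(\log\log n)^{O(1)}}\,n\varepsilon\big).$$
On the cube, this determines the minimax regret up to a factor $n^{o(1)}$, simultaneously for all $\varepsilon$. The two overheads cannot both be made polylogarithmic: for one monotone product kernel in three dimensions, every algorithm loses a factor $e^{c\sqrt{\log n}}$ on suitable action sets. The upper bound rests on an extremal theorem. Among any $d^{1+\eta}$ vectors in $\mathbb R^d$ with boundedly many nonzero entries, one is an exact linear combination of the others with coefficients of $\ell^1$ norm $e^{(\log\log d)^{O(1)}}$.

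## 1 Introduction

A bandit algorithm must predict rewards at actions it has not tried, and this extrapolation magnifies errors in its model. With $d$ linear features, a uniform approximation error $\varepsilon$ can cost nearly $\sqrt d\,\varepsilon$ per round (Du et al., 2020; Lattimore et al., 2020). For kernels, the general upper bounds have $\sqrt{\gamma_n}$ in place of $\sqrt d$ (Bogunovic and Krause, 2021; Camilleri et al., 2021). For kernels of finite smoothness, this factor grows polynomially with the horizon.

Maran and Szepesvári (2026) found two ways to avoid it. Offline, under uniform sampling, periodic product kernels with monotone spectra have a polylogarithmic Lebesgue constant. Online, under an eigendecay condition on subcubes, domain splitting has regret $\widetilde O(n^{(m+\nu)/(m+2\nu)}+n\varepsilon)$ for smoothness $\nu$ in dimension $m$. They leave open which structural assumptions the online improvement needs.

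The two results do not meet. For a product or sum of one-dimensional Matérn kernels, the optimal exponent is $(1+\nu)/(1+2\nu)$ in every dimension, whereas the domain-splitting exponent tends to one as $m$ grows. The spectral argument keeps the right rate, but it samples the whole cube. A learner with small regret must concentrate on near-optimal actions, and that set has no translation symmetry.

We show that spectral monotonicity alone suffices online, at a subpolynomial price, and that some superlogarithmic price is unavoidable.

- **Offline**, every finite set of actions contains a design of nearly $\gamma_n$ points whose Lebesgue constant is $e^{(\log\log n)^{O(1)}}$. Monotonicity reduces the kernel to boundedly many overlapping grids. The main work is to control how these grids interact on an arbitrary set.
- **Online**, phased elimination with these designs gives the regret bound. A construction from hypergraphs of large girth shows that $\widetilde O(\sqrt{n\gamma_n}+n\varepsilon)$ is false for this class.

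Table 1 compares the guarantees.

**Table 1.** Guarantees for monotone spectra. Here $\eta>0$ is fixed and $\Lambda_n=e^{(\log\log n)^{O(1)}}$.

| Setting | Prior guarantee | This work |
|---|---|---|
| Offline amplification | $\sqrt{\gamma_n}$ in general; polylogarithmic for periodic product kernels on the full cube | $\Lambda_n$ on every finite action set |
| Online upper bound | $\widetilde O(\sqrt{n\gamma_n}+\sqrt{\gamma_n}\,n\varepsilon)$ | $O(n^\eta\sqrt{n\gamma_n}+\Lambda_n n\varepsilon)$ |
| Online lower bound | $\widetilde\Omega(\sqrt{n\gamma_n}+n\varepsilon)$ on the cube | $e^{c\sqrt{\log n}}(\sqrt{n\gamma_n}+n\varepsilon)$ for one kernel and suitable action sets |

## 2 Problem Definition

The action set is an arbitrary nonempty $\mathcal X\subseteq[0,1]^m$. The learner knows a kernel $k$ on $[0,1]^m$, with RKHS $\mathcal H$. We write $k_x=k(x,\cdot)$.

**Assumption 2.1 (Monotone spectrum).** There is a symmetric probability measure $\sigma$ on $\mathbb R^m$ with $k(x,y)=\int e^{2\pi i\omega\cdot(x-y)}\sigma(d\omega)$. For some $C_0\ge1$, the masses $\mu_j=\sigma(j+[-\frac12,\frac12)^m)$, $j\in\mathbb Z^m$, satisfy
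$$\mu_j\le C_0\,\mu_{j'}\qquad\text{whenever } |j'_i|\le|j_i|\text{ for all }i.$$

This holds with $C_0=1$ for every mixture of the kernels $\exp(-\sum_i a_i(x_i-y_i)^2)$ with $a_i\ge0$. Such mixtures are closed under products and convex combinations. They include the squared exponential, Matérn and rational quadratic kernels on any subset of the coordinates, and hence all normalized additive, ANOVA and tensor-product kernels built from these. The assumption also holds for products of 1-periodic kernels with non-increasing Fourier coefficients. No decay rate and no bound on eigenfunctions is required.

In round $t$, the learner chooses $x_t\in\mathcal X$ and observes $f(x_t)$ plus noise that is centered and 1-subgaussian given the past and $x_t$. We assume that some $f_\star$ with $\|f_\star\|_{\mathcal H}\le1$ satisfies
$$\sup_{x\in\mathcal X}|f(x)-f_\star(x)|\le\varepsilon .$$
The learner does not know $\varepsilon$.

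**Definition 2.2 (Online regret).** $R_n=\sum_{t=1}^n\big(\sup_{\mathcal X}f-f(x_t)\big)$.

Let $\gamma_n=\sup\frac12\log\det(\mathrm{Id}+K)$, over kernel matrices $K$ of $n$ points of the cube. We write $\lesssim$ for inequalities up to a constant depending only on $m$, $C_0$ and a parameter $\eta\in(0,1]$. The phrase "large $n$" refers to a threshold with the same dependence.

## 3 Offline Optimization

We first ask how well $f$ can be estimated on a finite set $\mathcal A$ from non-adaptive queries inside $\mathcal A$. The relevant complexity is
$$D_n=\sum_{j\in\mathbb Z^m}\min\{1,n\mu_j\}\in[1,n].$$

**Lemma 3.1.** $D_n\lesssim\gamma_n$.

**Definition 3.2 (Design).** A subset $S\subseteq\mathcal A$ is a *$(\Lambda,\zeta)$-design* for $\mathcal A$ if every $x\in\mathcal A$ has weights $w^x\in\mathbb R^S$ with
$$\|w^x\|_1\le\Lambda,\qquad \Big\|k_x-\sum_{z\in S}w^x_zk_z\Big\|_{\mathcal H}\le\zeta .$$

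Query each $z\in S$ exactly $N$ times, let $\bar y_z$ be the average label, and put $\hat f(x)=\sum_zw_z^x\bar y_z$. For each $x\in\mathcal A$, with probability at least $1-\delta$,
$$|\hat f(x)-f_\star(x)|\le\zeta+\Lambda\varepsilon+\Lambda\sqrt{2\log(2/\delta)/N}.\tag{1}$$
The three terms come from the reproducing property, Hölder's inequality and the subgaussian tail bound. Thus $\Lambda$ bounds the Lebesgue constant of the estimator.

**Theorem 3.3.** Under Assumption 2.1, there is an integer $r=r(m,\eta)$ with the following property. For large $n$ and $\Lambda=\exp((\log\log n)^r)$, every finite nonempty $\mathcal A\subseteq[0,1]^m$ has a $(\Lambda,3\Lambda\sqrt{D_n/n})$-design $S$ with
$$|S|\lesssim n^\eta D_n\log(2|\mathcal A|).$$

All results of this section are proved in Appendix B.

### 3.1 Bounding the Lebesgue constant

Call a vector *$r$-sparse* if it has at most $r$ nonzero entries. Under monotonicity, boundedly many boxes cover the important frequencies with little waste. Each box corresponds to a spatial grid on which its frequencies are well approximated by local polynomials.

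**Lemma 3.4.** There is $r=r(m,\eta)\ge2$ such that, for large $n$, there are $d\le n^{\eta/2}D_n$, a map $\phi:[0,1]^m\to\mathbb R^d$ with $r$-sparse values, and a linear map $\Psi:\mathbb R^d\to L^2(\sigma)$ satisfying
$$\|\psi_x-\Psi\phi(x)\|_{L^2(\sigma)}\le\sqrt{2D_n/n}\quad\text{for all }x,\qquad\text{where }\psi_x(\omega)=e^{2\pi i\omega\cdot x}.$$

With one grid, each cell can be treated separately, as in domain splitting. With several, the common refinement has too many cells, and errors can travel along chains of overlapping cells.

> **Question.** Does bounded overlap alone limit the amplification, on an arbitrary action set and for arbitrarily ill-conditioned features?

The answer is yes.

**Theorem 3.5.** For each $r\ge2$ there is $C_r$ such that the following holds for all $\eta\in(0,1]$ and $d\ge16$. If $\phi_1,\dots,\phi_T\in\mathbb R^d$ are $r$-sparse and $T\ge d^{1+\eta}$, then for some $t$,
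$$\phi_t=\sum_{s\ne t}w_s\phi_s\qquad\text{with}\qquad\|w\|_1\le\exp\!\big(C_r\,\eta^{-r^2}(\log\log d)^{r-1}\big).$$

The proof passes to a subfamily on which the overlaps expand, and decomposes the projection onto the feature space by inclusion–exclusion. An algebraic identity bounds the eigenvalues of each term without reference to a condition number. A fixed-point argument then finds row weights for which these eigenvalue bounds become entrywise bounds.

The bound must deteriorate as $\eta\to0$, already for $r=3$.

**Proposition 3.6.** For integers $s,\kappa\ge1$, put $d=4(2\kappa+1)^{2s}+1$. There are $T\in[d\kappa/6,d\kappa]$ indicator vectors $\phi_t$ of triples in $[d]$, and vectors $\theta_t\in[-1,1]^d$, such that
$$\langle\theta_t,\phi_t\rangle=1,\qquad|\langle\theta_t,\phi_{t'}\rangle|\le2^{-s}\quad(t'\ne t).$$

Any representation of one $\phi_t$ by the others then has $\|w\|_1\ge2^s$. For $\eta<1/(2s)$ and large $\kappa$, we have $T\ge d^{1+\eta}$. The dependence on $1/\eta$ in Theorem 3.5 is therefore at least exponential.

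## 4 Online Optimization

Theorem 3.3 holds for every $\mathcal A$, so it can be reapplied to whichever actions remain plausible.

### 4.1 Elimination approach

We use the phased elimination scheme of Lattimore et al. (2020), with the estimator in (1) replacing least squares.

**Algorithm 1** (inputs $n,\Lambda,\delta$). Divide the cube into cells of side $n^{-2}$. Let $\mathcal A_1$ contain one point of $\mathcal X$ from each cell that meets $\mathcal X$, and put $\beta^2=2\log(2n|\mathcal A_1|/\delta)$. For $\ell=1,2,\dots$, until $n$ queries have been made:

1. Choose a smallest $(\Lambda,2^{-\ell-1})$-design $S_\ell$ for $\mathcal A_\ell$.
2. Query each point of $S_\ell$ exactly $\lceil4^{\ell+1}\Lambda^2\beta^2\rceil$ times, and form $\hat f_\ell$ from these labels.
3. Set $\mathcal A_{\ell+1}=\{x\in\mathcal A_\ell:\hat f_\ell(x)\ge\max_{\mathcal A_\ell}\hat f_\ell-2^{1-\ell}\}$.

For $\Lambda\ge1$, Step 1 is always feasible, since $\mathcal A_\ell$ is a design for itself. The design property can be tested by convex programs that use only kernel evaluations. The sparse features appear only in the analysis.

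**Theorem 4.1.** Let Assumption 2.1 hold, let $\eta\in(0,1]$, and let $r$ be as in Theorem 3.3. For $n\ge16$, run Algorithm 1 with $\Lambda=\exp((\log\log n)^r)$. For every $\mathcal X$ and every $\varepsilon\ge0$, with probability at least $1-\delta$,
$$R_n\lesssim n^\eta\sqrt{n\gamma_n\log(2/\delta)}+n\varepsilon\,\Lambda\log n .$$
The same bound holds with $D_n$ in place of $\gamma_n$.

On the cube with Gaussian noise, every non-constant continuous kernel has minimax regret $\Omega(\sqrt{n\gamma_n/\log n})$, even when $\varepsilon=0$ (Ma and Scarlett, 2026). A spike of height $\varepsilon$ at a uniformly random point forces regret $n\varepsilon$. Hence, for every non-constant kernel satisfying Assumption 2.1, the minimax regret on the cube is
$$n^{o(1)}\big(\sqrt{n\gamma_n}+n\varepsilon\big),$$
uniformly in $\varepsilon$.

For example, a product of $m$ one-dimensional Matérn-$\nu$ kernels has $\mu_j=O(\prod_i(1+|j_i|)^{-2\nu-1})$, so $D_n\le n^{1/(2\nu+1)+o(1)}$. For every $\eta>0$, the regret is then
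$$O\big(n^{\frac{1+\nu}{1+2\nu}+\eta}+e^{(\log\log n)^{O(1)}}n\varepsilon\big).$$
The exponent of $n$ does not depend on $m$.

### 4.2 Logarithmic overheads are impossible

**Theorem 4.2.** There are $c>0$ and a product kernel $k=k_0\otimes k_0\otimes k_0$, where $k_0$ is 1-periodic with non-increasing Fourier coefficients, with the following property. For infinitely many $n$, there are a finite $\mathcal X\subset[0,1]^3$ and $\varepsilon>0$ such that every algorithm, even one that knows $\varepsilon$, has
$$\mathbb E R_n\ge e^{c\sqrt{\log n}}\big(\sqrt{n\gamma_n}+n\varepsilon\big)$$
for some admissible $f$ with standard Gaussian noise.

After rescaling the cube, this kernel belongs to the class for which Maran and Szepesvári (2026) bound the Lebesgue constant polylogarithmically under uniform sampling. Their offline theorem therefore has no exact online counterpart that covers all action sets. Appendix C contains the proofs of both theorems.

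## 5 Conclusions

A monotone spectrum is enough to remove polynomial amplification online while keeping the optimal regret exponent. What matters is that each action activates boundedly many features, whether or not those features come from a single partition.

The constants in our bounds are very large, and for isotropic Matérn kernels domain splitting has smaller overheads. We do not know whether the amplification can be made constant for fixed $\eta$. Theorem 4.2 uses a restricted action set and an irregular spectrum, so logarithmic overheads remain possible for product Matérn kernels.

## A Related Work

**Misspecification amplification.** Lattimore et al. (2020) relate feature-dependent amplification to the norming constant of a query set. Our elimination analysis follows theirs. Maran and Szepesvári (2025, 2026) develop the Lebesgue-constant viewpoint for least squares and kernel ridge regression. The 2026 paper, whose online algorithm builds on Janz et al. (2020), is the closest earlier work. Camilleri et al. (2021) handle arbitrary kernels and unknown $\varepsilon$, with square-root amplification.

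**Short relations among sparse vectors.** For vectors $e_a-e_b$, Theorem 3.5 holds with the bound $O(1/\eta)$. This is the girth bound behind graph spanners (Althöfer et al., 1993). Schild et al. (2018) bound the entrywise absolute value of the corresponding projection. Hypergraph Moore bounds (Guruswami et al., 2022) concern the support of a relation over $\mathbb F_2$, which can be polynomially large at our densities. Kelner et al. (2023) raise the problem of real relations with small $\ell^1$ norm in sparse regression, and use an approximate version under a condition-number assumption.

**Techniques.** The passage from small-set expansion to eigenvalue bounds follows an idea of Arora et al. (2015). The matrix $\mathsf M$ in Lemma B.3 is modeled on the equations of Faddeev (1961), whose kernel becomes compact after iteration. Reweighting rows to control leverage appears in Forster (2002) and Cohen et al. (2015). Our sampling argument is in the style of Clarkson (1995). Proposition 3.6 combines the classical greedy construction of large girth with alternating tree vectors like those of Guruswami et al. (2021). The proof of Lemma 3.1 uses an Ingham-type inequality.

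## B Proofs of Section 3

### B.1 Proof of Theorem 3.5

We may assume $T=\lceil d^{1+\eta}\rceil\le d^2$. Write $\phi_t=\sum_{j=1}^rb_{tj}e_{a_j(t)}$. We may also assume that the numbers $b_{tj}$ are algebraically independent over $\mathbb Q$. Indeed, such arrays are dense, and the conclusion passes to the limit along a subsequence on which $t$ is fixed and $w$ converges.

Throughout, $I,I',J$ denote nonempty subsets of $[r]$, and we abbreviate $\{j\}$ to $j$. Put
$$c=2^{-r-3}\eta,\qquad L=32\cdot4^r/c,\qquad K_0=(4r)^{1+1/c}.$$

#### Part 1: an expanding subfamily

**Lemma B.1.** There are a nonempty $\Omega\subseteq[T]$ and, for each $J$, a partition of $\Omega$ into *$J$-blocks* and a number $M_J\ge d^{\eta/2}$, with the following properties. Write $\rho_J(S)=\max_C|S\cap C|/M_J$, where $C$ ranges over the $J$-blocks.

(a) The $j$-blocks are the nonempty level sets of $a_j$ in $\Omega$. If $I\subseteq J$, each $I$-block lies in a $J$-block. Each $J$-block has at most $M_J$ points.

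(b) Each $j$-block has at least $M_j/K_0$ points.

(c) If $J=I\cup I'$, $0<\alpha\le1$, and $S\subseteq\Omega$ has $|S|\le\alpha M_J$, then $S=S_1\sqcup S_2$ with $\rho_I(S_1),\rho_{I'}(S_2)\le2L\alpha^{c/2}$.

*Proof.* For $S\subseteq[T]$, join $s,t\in S$ if $a_j(s)=a_j(t)$ for some $j\in J$. Call the connected components of this graph the $J$-components of $S$, and let $M_J(S)$ be their largest size.

Choose a nonempty $\Omega_0$ maximizing $|S|/\prod_JM_J(S)^c$, and put $M_J=M_J(\Omega_0)$. Comparison with $[T]$ gives $|\Omega_0|\ge T^{1-\eta/8}\ge d^{1+\eta/2}$. Hence $M_J\ge|\Omega_0|/d\ge d^{\eta/2}$. Since every $M_I(\cdot)$ is monotone, maximality also gives
$$S\subseteq\Omega_0,\quad M_J(S)\le\alpha M_J\quad\Longrightarrow\quad|S|\le\alpha^c|\Omega_0|.\tag{2}$$
Below, "component" means a component of $\Omega_0$. We make three deletions.

*First deletion.* Fix $I,I'$ and $\alpha\in\{1,\frac12,\frac14,\dots\}$. Put $J=I\cup I'$ and $\theta=L\alpha^{c/2}$. Call a nonempty $S\subseteq\Omega_0$ *bad* if all of the following hold:

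- $|S|\le\alpha M_J$;
- every $I$-component meeting $S$ contains more than $\theta M_I$ points of $S$;
- every $I'$-component meeting $S$ contains more than $\theta M_{I'}$ points of $S$.

The union $N(S)$ of these components has at most $2|S|/\theta$ points. Select bad sets for as long as possible, each disjoint from the sets $N(\cdot)$ of its predecessors. Different selected sets share no $I$- or $I'$-component, so their union $U$ has $M_J(U)\le\alpha M_J$. By (2), the sets $N(\cdot)$ together contain at most $2\alpha^{c/2}|\Omega_0|/L$ points.

Delete these points, for every choice of $(I,I',\alpha)$. The deleted fraction is at most $4^r(2/L)(4/c)=1/4$.

*Second deletion.* For each $j$, delete the $j$-components of size at most $(4r)^{-1/c}M_j$. By (2), this removes at most $|\Omega_0|/4$ points in total.

*Third deletion.* While some $j$-component retains a nonempty part smaller than $1/(4r)$ of its original size, delete that part. Each component is emptied at most once, so this removes at most $|\Omega_0|/4$ points.

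Let $\Omega$ be the remainder, and let the blocks be the nonempty intersections of components with $\Omega$. Then $\Omega\neq\emptyset$, and (a) and (b) hold.

For (c), round $\alpha$ up to the nearest dyadic value. No subset of $S$ is bad for that value, since otherwise the selection would have continued. So some $I$-block or $I'$-block meets $S$ in a nonempty set of at most $\theta M_I$ or $\theta M_{I'}$ points, respectively. Move these points to $S_1$ or $S_2$ accordingly, and repeat on the rest of $S$. No block is used twice, which proves (c). ∎

#### Part 2: mixing

Matrices are now indexed by $\Omega$. We write $1_S$ for the coordinate projection, $|A|$ for the entrywise absolute value, and $\|A\|$ for the Euclidean operator norm.

Let $E_I(s,t)=1/M_I$ if $s$ and $t$ share an $I$-block, and $0$ otherwise. A *$J$-word* is a product $W=E_{I_1}\cdots E_{I_l}$ with $I_1\cup\dots\cup I_l=J$. It is nonnegative and block diagonal over the $J$-blocks. Its row sums, column sums and operator norm are at most one, and its entries are at most $d^{-\eta/2}$. Its transpose is also a $J$-word.

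Define
$$\|A\|_J=\inf\Big\{\sum_ic_i:\ |A|\le\sum_ic_iW_i\text{ entrywise},\ c_i\ge0,\ W_i\text{ a }J\text{-word}\Big\},$$
where the sums are finite. This quantity is subadditive, and $\|AB\|_{I\cup J}\le\|A\|_I\|B\|_J$. Put
$$b=(c/4)^r,\qquad p=\lceil b^{-1}\log\log T\rceil,\qquad K_1=e\,\big(4(6L)^{2r}\big)^{1/b}.$$

**Lemma B.2.** If $\|X_i\|_J\le a$ for $i=1,\dots,p$, then every row of $X_1\cdots X_p$ has squared Euclidean norm at most $a^{2p}K_1/M_J$.

*Proof.* We first show, by induction on $i=|J|$, that every $J$-word $W$ and every $S\subseteq\Omega$ satisfy
$$\|1_SW\|\le(6L)^i\rho_J(S)^{(c/4)^i}.\tag{3}$$
Directly, $\|1_SE_J\|\le\rho_J(S)^{1/2}$. This settles words that start with $E_J$, and in particular the case $i=1$.

Otherwise, let $U$ be the longest prefix of $W$ whose indices have union $I\ne J$, and let $E_{I'}$ be the next factor. Then $I\cup I'=J$, and it suffices to bound $\|1_SUE_{I'}\|$. By block diagonality, we may assume that $S$ is nonempty and lies in one $J$-block. Put $\alpha=|S|/M_J$.

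Let $S'$ be the union of the $I$-blocks that contain more than $\sqrt\alpha M_I$ points of $S$. Then $|S'|\le\sqrt\alpha M_J$ and $\rho_I(S\setminus S')\le\sqrt\alpha$. By Lemma B.1(c), $S'=S_1\sqcup S_2$ with $\rho_I(S_1),\rho_{I'}(S_2)\le2L\alpha^{c/4}$. Since $U$ preserves $I$-blocks,
$$\|1_SUE_{I'}\|\le\|1_{S\setminus S'}U\|+\|U1_{S_1}\|+\|1_{S_2}E_{I'}\|.$$
Apply the induction hypothesis to $U$ and $U^\top$, and the direct bound to $E_{I'}$. Each term is at most $2L(6L)^{i-1}\alpha^{(c/4)^i}$, which proves (3).

Next, let $v\ge0$ satisfy $\|v\|_1\le1$ and $M_J\|v\|_2^2\le y$, where $y\ge1$. The set $S=\{t:v_t>\sqrt y/M_J\}$ has $\rho_J(S)\le y^{-1/2}$, and $\|1_{\Omega\setminus S}v\|_2^2\le\sqrt y/M_J$. By (3) applied to $W^\top$,
$$M_J\|Wv\|_2^2\le2(6L)^{2r}y^{1-b}+2\sqrt y\le4(6L)^{2r}y^{1-b}.$$
Start from a coordinate vector with $y=T$, and apply $p$ words in turn. Since $(1-b)^p\le1/\log T$, the final value of $y$ is at most $K_1$. Transposing proves the lemma for words. The general case follows from entrywise domination and the triangle inequality. ∎

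#### Part 3: inclusion–exclusion for projections

A *configuration* consists of a set $Z\subseteq\Omega$ and positive weights $(u_t)_{t\in Z}$. For each $j$ and each $j$-block $C\subseteq Z$, it has a *column* $g_{j,C}\in\mathbb R^\Omega$, equal to $u_tb_{tj}$ for $t\in C$ and zero elsewhere.

Let $V_J$ be the span of the columns with $j\in J$, and let $P_J$ be the orthogonal projection onto $V_J$. Define
$$Q_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}P_I,\qquad\text{so that}\qquad P_J=\sum_{I\subseteq J}Q_I .$$
The matrix $Q_J$ is symmetric, has range in $V_J$, vanishes outside $Z\times Z$, and is block diagonal over the $J$-blocks. Set
$$q=4p,\qquad A_1=2^{r+1}K_0,\qquad A_{i+1}=K_1(2^{r+3}A_i)^{2q},$$
and define the *loads*
$$\lambda_t^J=M_J\,(Q_J^q)_{tt}/A_{|J|}\ge0 .$$

**Lemma B.3.** Suppose that $\lambda^I_t\le2$ for all $t$ and all $I\subsetneq J$.

(i) $\sum_t\lambda^J_t\le2^{-r-1}|Z|$.

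(ii) If also $\lambda_t^J\le2$ for all $t$, then $\|Q_J\|_J\le3A_{|J|}$.

*Proof.* The matrix $Q_J^q$ is positive semidefinite. Under the hypothesis of (ii), its entries are therefore at most $2A_{|J|}/M_J$ in absolute value, so
$$\|Q_J^q\|_J\le2A_{|J|}.\tag{4}$$

We use induction on $|J|$. For $J=\{j\}$, we have $Q_j^q=Q_j=P_j$, and (ii) follows from (4). The trace of $P_j$ is the number of $j$-blocks inside $Z$. By Lemma B.1(b), this is at most $K_0|Z|/M_j$, which gives (i).

Now let $|J|\ge2$. By induction, $\|Q_I\|_I\le B:=3A_{|J|-1}$ for all $I\subsetneq J$. Fix such an $I$. For every $H$ with $I\subseteq H\subseteq J$,
$$\sum_{I':\,I\cup I'\subseteq H}Q_{I'}Q_I=P_HQ_I=Q_I.$$
The right side does not depend on $H$. Möbius inversion in $H$ therefore shows that the terms with $I\cup I'=J$ sum to zero. That is,
$$Q_JQ_I=-\sum_{I'\subsetneq J:\ I\cup I'=J}Q_{I'}Q_I.\tag{5}$$

*Proof of (i).* Define $\mathsf G:\bigoplus_{I\subsetneq J}\mathbb R^\Omega\to V_J$ by $\mathsf Gv=\sum_IQ_Iv_I$. It is onto, because $Q_j=P_j$ for each $j\in J$. Let $\mathsf M$ be the block matrix whose $(I',I)$ block is $-Q_I$ if $I\cup I'=J$, and zero otherwise. Then (5) says that
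$$Q_J\mathsf G=\mathsf G\mathsf M.$$
Thus $\ker\mathsf G$ is invariant under $\mathsf M$, and the induced map on the quotient is similar to $Q_J|_{V_J}$. The eigenvalues of $Q_J|_{V_J}$ are consequently eigenvalues of $\mathsf M$, with multiplicity. Schur's inequality bounds the sum of the squared moduli of the eigenvalues of any matrix by its squared Frobenius norm. Applied to $\mathsf M^{2p}$, it gives
$$\operatorname{tr}Q_J^q\le\|\mathsf M^{2p}\|_F^2.$$

The matrix $\mathsf M^{2p}$ is a sum of at most $2^{r(2p+1)}$ terms. Each has a single block $Q_{I_1}\cdots Q_{I_{2p}}$, in which any two consecutive index sets have union $J$. Grouping the factors in pairs gives $p$ matrices with $\|\cdot\|_J\le B^2$. The rows outside $Z$ vanish, so Lemma B.2 yields
$$\operatorname{tr}Q_J^q\le4^r(2^rB)^qK_1\frac{|Z|}{M_J}\le2^{-r-1}A_{|J|}\frac{|Z|}{M_J}.$$

*Proof of (ii).* Put $\widetilde P=P_J-Q_J=\sum_{I\subsetneq J}Q_I$ and $Y=-Q_J\widetilde P$. Summing (5) over $I$ gives $\|Y\|_J\le(2^rB)^2$. We have $Q_J^2-Q_J=Y$, $YP_J=Y$, and $P_J\widetilde P=\widetilde PP_J=\widetilde P$. Hence
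$$Q_J^q-Q_J=\sum_{i=0}^{q-2}YQ_J^i=\sum_{i=0}^{q-2}Y(\mathrm{Id}-\widetilde P)^i .$$
Each multiplication by $\mathrm{Id}-\widetilde P$ increases $\|\cdot\|_J$ by a factor of at most $1+2^rB$. So $\|Q_J^q-Q_J\|_J\le q(1+2^rB)^q\le A_{|J|}$. Together with (4), this proves (ii). ∎

#### Part 4: choosing the weights

Lemma B.3(i) makes the loads small on average. We now make all of them small at once.

**Lemma B.4.** Suppose that $M_j\ge rA_1$ for all $j$. Then some configuration with $Z=\Omega$ has $\lambda_t^J\le1$ for all $t$ and $J$.

*Proof.* For $Z=\Omega$, the space $V_J$ is the image of a fixed space under $\operatorname{diag}(u)$. The loads are therefore continuous in $u\in(0,\infty)^\Omega$. Put $\chi_j=1$ and, for $|J|\ge2$,
$$\chi_J=\min\Big\{1,\Big(2-\max_{t,\ I\subsetneq J}\lambda_t^I\Big)_+\Big\}.$$
Let $\lambda_t=\sum_J\chi_J\lambda^J_t$. If $\lambda_t\le1$ for all $t$, then induction on $|J|$ gives $\chi_J=1$ and $\lambda_t^J\le1$. So it suffices to achieve this.

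For $\tau\in(0,1)$, consider the map on $[\tau,1]^\Omega$ that replaces each $u_t$ by $u_t+1-\lambda_t(u)$, clipped to $[\tau,1]$. By Brouwer's theorem it has a fixed point, and at that point
$$u_t>\tau\ \Rightarrow\ \lambda_t\le1,\qquad u_t<1\ \Rightarrow\ \lambda_t\ge1 .$$
We are done unless, for every $\tau$, some coordinate of the fixed point equals $\tau$. Assume this for a contradiction.

Take a sequence $\tau\to0$ along which every $\chi_J$ converges and every $u_t/\tau$ has a limit $\bar u_t\in[1,\infty]$. The set $Z=\{t:\bar u_t<\infty\}$ is nonempty. Eventually $\lambda_t\ge1$ on $Z$ and $\lambda_t\le1$ outside $Z$. Use bars for the objects of the configuration $(Z,\bar u)$. We claim that
$$1_ZP_J\to\bar P_J\quad\text{for all }J.\tag{6}$$

Call a column $g_{j,C}$ *outer* if $C\not\subseteq Z$. For such a column, the diagonal entries $(P_j)_{tt}$, $t\in C$, sum to one and are proportional to $u_t^2b_{tj}^2$. Their sum over $C\setminus Z$ thus tends to one. Each entry in that sum is at most $A_1/M_j\le1/r$, so $|C\setminus Z|\ge r$.

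Every row meets exactly $r$ columns. By Hall's theorem, the outer columns can be matched to distinct rows outside $Z$ on which they are nonzero. Algebraic independence makes the corresponding minor nonzero. Hence the restrictions of the outer columns to $\Omega\setminus Z$ are linearly independent. Applying this to the unweighted columns, we see that every vector $g$ in the span of the weighted outer columns satisfies
$$\|1_Zg\|_2\le C\,\frac{\max_Zu}{\min_{\Omega\setminus Z}u}\,\|g\|_2=o(1)\|g\|_2,$$
where $C$ is independent of $\tau$ and $g$.

Let $P_J''$ project onto the span of the outer columns with $j\in J$, and let $P_J'$ project onto the span of the other columns with $j\in J$. (If $Z=\Omega$, then $P''_J=0$.) We have shown that $1_ZP_J''\to0$. The range of $P'_J$ is supported on $Z$, so the two ranges are asymptotically orthogonal and $P_J=P_J'+P_J''+o(1)$. Since $P_J'\to\bar P_J$, this proves (6).

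By (6), $1_ZQ_J^q\to\bar Q_J^q$, so $\lambda_t^J\to\bar\lambda_t^J$ for $t\in Z$. Outside $Z$, the barred loads vanish. Whenever $\lim\chi_J>0$, the barred configuration therefore satisfies the hypothesis of Lemma B.3 for $J$. Part (i) of that lemma gives
$$|Z|\le\lim\sum_{t\in Z}\lambda_t\le2^r\,2^{-r-1}|Z|,$$
a contradiction. ∎

#### Part 5: conclusion

Put $\Lambda_0=3\cdot2^rA_r$. With constants depending only on $r$,
$$q=O(\eta^{-r}\log\log d),\qquad\log A_1=O(1/\eta),\qquad\log K_1=O(q/\eta).$$
The recursion for $A_i$ gives $\log\Lambda_0=O(q^{r-1}/\eta)$. Since $r(r-1)+2\le r^2$, it suffices to find a relation with $\|w\|_1\le(2\Lambda_0)^{2/\eta}$.

Suppose first that $d^{\eta/2}<2\Lambda_0$. Take a linear dependence among $d+1$ of the vectors and divide by its coefficient of largest absolute value. This gives $\|w\|_1\le d<(2\Lambda_0)^{2/\eta}$.

Otherwise $M_j\ge2\Lambda_0\ge rA_1$. Take the weights $u$ from Lemma B.4, and let $P=P_{[r]}=\sum_JQ_J$. By Lemma B.3(ii), the row sums of $|P|$ are at most $\Lambda_0$, and its entries are at most $\Lambda_0d^{-\eta/2}\le1/2$.

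For each coordinate $a\in[d]$, the vector $(u_t\phi_t(a))_{t\in\Omega}$ is a sum of columns, so $P$ fixes it. Thus $u_t\phi_t=\sum_sP_{ts}u_s\phi_s$ for every $t\in\Omega$. Choose $t$ with the largest weight. Then
$$\phi_t=\sum_{s\ne t}\frac{P_{ts}\,u_s}{(1-P_{tt})\,u_t}\,\phi_s,$$
and these coefficients have $\ell^1$ norm at most $2\Lambda_0$. ∎

### B.2 Proofs for kernels

*Proof of Lemma 3.1.* Fix a smooth probability density $\varrho$ with compact support in the cube. Let $v_\omega(x)=e^{2\pi i\omega\cdot x}$, and let $\Sigma=\int v_\omega v_\omega^*\,\sigma(d\omega)$ be the integral operator of $k$ on $L^2(\varrho)$. The functional $F(A)=\operatorname{tr}[nA(\mathrm{Id}+nA)^{-1}]$ is monotone and concave on positive trace-class operators.

Draw $x_1,\dots,x_n$ independently from $\varrho$. Then $\log\det(\mathrm{Id}+K)=\sum_t\log(1+s_t)$, where
$$s_t=\Big\langle k_{x_t},\Big(\mathrm{Id}+\sum_{t'<t}k_{x_{t'}}\otimes k_{x_{t'}}\Big)^{-1}k_{x_t}\Big\rangle\le1.$$
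The operator $\mathbb E[k_{x_1}\otimes k_{x_1}]$ has the same nonzero eigenvalues as $\Sigma$. Operator convexity of the inverse therefore gives $\mathbb Es_t\ge F(\Sigma)/n$. Since $\log(1+s)\ge s/2$ on $[0,1]$, we get $\gamma_n\ge F(\Sigma)/4$.

Because $\hat\varrho$ decays rapidly, some integer $N=N(m)$ satisfies
$$\sum_{l\in\mathbb Z^m\setminus\{0\}}\ \sup_{\|\xi\|_\infty\le1}|\hat\varrho(Nl+\xi)|\le\tfrac12.$$
Let $\Gamma$ be a finite set of indices with $\mu_j>0$, all in one residue class modulo $N$. For $j\in\Gamma$, draw $\omega_j$ from $\sigma$ conditioned on the unit cube at $j$. By diagonal dominance, the Gram matrix of the $v_{\omega_j}$ is at least $\frac12\mathrm{Id}$. Hence
$$F(\Sigma)\ge\mathbb E\,F\Big(\sum_{j\in\Gamma}\mu_jv_{\omega_j}v_{\omega_j}^*\Big)\ge\sum_{j\in\Gamma}\frac{n\mu_j}{2+n\mu_j}\ge\frac13\sum_{j\in\Gamma}\min\{1,n\mu_j\}.$$
Exhausting each residue class and summing gives $D_n\le12N^m\gamma_n$. ∎

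*Proof of Lemma 3.4.* Call $j\in\mathbb Z^m$ *heavy* if $\mu_j\ge1/n$. The other indices have total mass at most $D_n/n$. If $j$ is heavy, every $j'$ with $|j_i'|\le|j_i|$ for all $i$ contributes at least $1/C_0$ to $D_n$. Thus
$$\prod_i(1+|j_i|)\le C_0D_n\le C_0n.\tag{7}$$

Put $a=\eta/(4m+2)$ and $h=n^a$. The *type* of a heavy $j$ is the vector $l$ with $l_i=\lfloor\log_h(1+|j_i|)\rfloor$. For $n\ge C_0$, at most $(2/a+1)^m$ types occur. Let $U_l$ be the union of the unit cubes at the heavy indices of type $l$. On $U_l$ we have $|\omega_i|\le h^{l_i+1}$.

For each type that occurs, divide the $i$-th axis of $[0,1]^m$ into $\lceil h^{l_i+2}\rceil$ equal intervals. By (7), this grid has at most $2^mh^{2m}C_0D_n$ cells. If $x$ lies in the cell with lower corner $z$, then $|2\pi\omega\cdot(x-z)|\le2\pi m/h$ on $U_l$.

Expand $e^{2\pi i\omega\cdot(x-z)}$ to degree less than $s=\lceil2/a\rceil$. On $U_l$, this approximates $\psi_x$ by
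$$\sum_{|\alpha|<s}(x-z)^\alpha\,\xi_{l,z,\alpha},\qquad\xi_{l,z,\alpha}(\omega)=1_{U_l}(\omega)\,\psi_z(\omega)\frac{(2\pi i\omega)^\alpha}{\alpha!}.$$
The error is at most $(2\pi m/h)^s\le1/n$ for large $n$.

Index the features by $(l,z,\alpha)$. Let that coordinate of $\phi(x)$ be $(x-z)^\alpha$ if $x$ lies in cell $z$ of grid $l$, and zero otherwise. Let $\Psi$ map the corresponding basis vector to $\xi_{l,z,\alpha}$. The sparsity is at most $(2/a+1)^ms^m$. The dimension is $\lesssim h^{2m}D_n$, which is at most $n^{\eta/2}D_n$ for large $n$ because $2ma<\eta/2$. The squared error is at most $n^{-2}+D_n/n\le2D_n/n$. ∎

*Proof of Theorem 3.3.* Take $\phi$ from Lemma 3.4, padded with zeros to dimension $d=\lceil n^{\eta/2}D_n\rceil\in[16,n^2]$. Apply Theorem 3.5 with $\eta/4$ in place of $\eta$, so that $T=\lceil d^{1+\eta/4}\rceil\lesssim n^\eta D_n$. For large $n$, its bound on $\|w\|_1$ is at most $\Lambda$.

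Say that a list of points *covers* $x$ if $\phi(x)$ is a combination of their features with $\|w\|_1\le\Lambda$. In any list, fewer than $T$ entries fail to be covered by the other entries. Otherwise, Theorem 3.5 applied to those entries would give a contradiction.

Draw $2T$ points independently and uniformly from $\mathcal A$. By exchangeability, the last is covered by the first $2T-1$ with probability greater than $1/2$. So some $2T-1$ points cover more than half of $\mathcal A$. Repeating on the uncovered points gives a set $S$ of size at most $2T(1+\log_2|\mathcal A|)$ that covers all of $\mathcal A$.

Finally, if $\phi(x)=\sum_zw_z\phi(z)$ and $\|w\|_1\le\Lambda$, then
$$\Big\|k_x-\sum_zw_zk_z\Big\|_{\mathcal H}=\Big\|\psi_x-\sum_zw_z\psi_z\Big\|_{L^2(\sigma)}\le(1+\Lambda)\sqrt{2D_n/n}\le3\Lambda\sqrt{D_n/n}.\qquad∎$$

### B.3 Proof of Proposition 3.6

Take a maximal family of triples in $[d]$ such that all degrees are at most $\kappa$ and the bipartite incidence graph has no cycle of length at most $4s+2$. Measure the distance between vertices by the number of triples on a shortest path.

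A ball of radius $2s$ has at most $(2\kappa+1)^{2s}$ vertices. If more than twice that many vertices had degree below $\kappa$, three of them would be at pairwise distance greater than $2s$, and their triple could be added. Hence more than half of the vertices have degree $\kappa$, and $d\kappa/6\le T\le d\kappa$.

Fix a triple $t$ and a vertex $v_0\in t$, and compute distances with $t$ removed. Put $\theta_t(v)=(-1/2)^i$ if $v$ is at distance $i\le s$ from $v_0$, and $\theta_t(v)=0$ otherwise. By the girth condition, the other two vertices of $t$ receive zero, so $\langle\theta_t,\phi_t\rangle=1$.

Now let $t'\ne t$ have its nearest vertex at distance $i\le s$. A second vertex of $t'$ at distance $i$ would create a cycle of length at most $4i+2$. The other two vertices are therefore at distance $i+1$. Thus $\langle\theta_t,\phi_{t'}\rangle$ is zero if $i<s$, and $(-1/2)^s$ if $i=s$. On all remaining triples, $\theta_t$ vanishes. ∎

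## C Proofs of Section 4

### C.1 Regret bound

*Proof of Theorem 4.1.* Since $|f_\star|\le1$, we have $R_n\le2n+2n\varepsilon$. So we may assume that $n$ is large.

If $x$ and $y$ share a cell of side $n^{-2}$, then (7) gives $|\psi_x-\psi_y|\le2\pi mC_0/n$ on the heavy cubes. The other cubes have mass at most $D_n/n$, so $\|k_x-k_y\|_{\mathcal H}\lesssim\sqrt{D_n/n}$. With $\operatorname{gap}(x)=\max_{\mathcal A_1}f_\star-f_\star(x)$, it follows that
$$R_n\lesssim\sqrt{nD_n}+n\varepsilon+\sum_t\operatorname{gap}(x_t).$$

The design and its weights are fixed at the start of each phase. By (1) and a union bound, with probability at least $1-\delta$, every completed phase satisfies
$$|\hat f_\ell-f_\star|\le2^{-\ell}+\Lambda\varepsilon\quad\text{on }\mathcal A_\ell.$$
We work on this event.

Suppose that a maximizer of $f_\star$ over $\mathcal A_\ell$ is eliminated. The maximizer of $\hat f_\ell$ survives, and its estimate is larger by more than $2^{1-\ell}$. Its value of $f_\star$ is therefore smaller by at most $2\Lambda\varepsilon$. So in all cases $\max_{\mathcal A_{\ell+1}}f_\star\ge\max_{\mathcal A_\ell}f_\star-2\Lambda\varepsilon$.

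Every survivor is also within $4\cdot2^{-\ell}+2\Lambda\varepsilon$ of $\max_{\mathcal A_\ell}f_\star$. Hence
$$\operatorname{gap}(x)\le4\cdot2^{-\ell}+2\ell\Lambda\varepsilon\qquad(x\in\mathcal A_{\ell+1},\ \ell\ge0).\tag{8}$$

Let $\zeta=3\Lambda\sqrt{D_n/n}$. By Theorem 3.3, there is a number $1\le G\lesssim n^\eta D_n\log n$ such that $|S_\ell|\le G$ whenever $2^{-\ell-1}\ge\zeta$. Put $\Delta=\zeta+\Lambda\beta\sqrt{G/n}$.

If $\Delta>1/2$, the gaps sum to at most $4n\Delta$. Otherwise, let $\ell_0\ge0$ be the largest integer with $2^{-\ell_0-1}\ge\Delta$, and note that $\ell_0\lesssim\log n$. Every action played after phase $\ell_0$ lies in $\mathcal A_{\ell_0+1}$. By (8),
$$\sum_t\operatorname{gap}(x_t)\lesssim\sum_{\ell\le\ell_0}G\Lambda^2\beta^2\,2^{\ell}+n\Delta+n\varepsilon\Lambda\log n\lesssim n\Delta+n\varepsilon\Lambda\log n .$$
Finally, $\Lambda=n^{o(1)}$ and $\beta^2\lesssim\log n\cdot\log(2/\delta)$, so $n\Delta\lesssim n^\eta\sqrt{nD_n\log(2/\delta)}$. Lemma 3.1 replaces $D_n$ by $\gamma_n$. ∎

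### C.2 Lower bound

*Proof of Theorem 4.2.*

**The kernel.** Take integers $s_1<s_2<\cdots$. Let $d_i,T_i$ come from Proposition 3.6 with $s=s_i$ and $\kappa=4^{s_i}$, and put $n_i=T_i^2d_i$. Then $\log n_i=O(s_i^2)$. Let the sequence grow fast enough that $T_1\ge4$, $T_{i+1}\ge n_i$ and $d_i\le\log n_{i+1}$. Define
$$\mathscr D_i(x,y)=\frac1{d_i}\sum_{|l|<d_i/2}\cos(2\pi l(x-y)),\qquad k_0=a_0+\sum_{i\ge1}\frac{\mathscr D_i}{T_i},$$
where $a_0=1-\sum_i1/T_i\ge1/2$. The Fourier coefficients of $k_0$ are nonnegative, non-increasing in $|l|$, and sum to one. So $k=k_0^{\otimes3}$ satisfies Assumption 2.1 with $C_0=1$.

Fix $i\ge2$, and drop the index from $s,d,T,n$.

**Information gain.** Expand the product defining $k$. Let $k'$ collect the terms in which no factor has index above $i$ and at most one has index $i$. Its rank is at most $3d\,d_{i-1}^2$. The remainder $k''$ is positive semidefinite, and
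$$k''(x,x)\le3/T^2+6/T_{i+1}\le(3d+6)/n.$$
Since $\log\det(\mathrm{Id}+K)\le\log\det(\mathrm{Id}+K')+\operatorname{tr}K''$, we get $\gamma_n=O(d\log^3n)$.

**The instances.** Associate with each triple $t=\{v_1<v_2<v_3\}$ the action $z_t=(v_1,v_2,v_3)/d$, and let $\mathcal X$ consist of these $T$ actions. Put $\Delta=(12Td)^{-1/2}$ and
$$f_\star^t(x)=\Delta\sum_{j=1}^3\sum_{v=1}^d\theta_t(v)\,\mathscr D_i(x_j,v/d).$$
Because $d$ is odd, the kernel matrix of $\mathscr D_i$ on $\{v/d\}$ is the identity. Also, $k-\frac1{4T}\sum_j\mathscr D_i(x_j,y_j)$ is positive semidefinite. Therefore
$$\|f_\star^t\|_{\mathcal H}^2\le12T\Delta^2\|\theta_t\|_2^2\le1,\qquad f^t_\star(z_{t'})=\Delta\langle\theta_t,\phi_{t'}\rangle.$$
The reward $f^t$ that equals $\Delta$ at $z_t$ and zero elsewhere on $\mathcal X$ is thus admissible with $\varepsilon=2^{-s}\Delta$.

**Regret.** Run any algorithm on the zero reward. Some action $z_t$ is played at most $n/T$ times in expectation. The Kullback–Leibler divergence from this interaction to the one under $f^t$ is at most $\Delta^2n/(2T)=1/24$. By Pinsker's inequality, the expected number of plays of $z_t$ under $f^t$ is at most $n/T+n/\sqrt{48}\le n/2$. Hence $\mathbb ER_n\ge n\Delta/2$.

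On the other hand, $n\Delta=\sqrt{nT/12}$ and $T\ge4^sd/6$, so
$$\sqrt{n\gamma_n}+n\varepsilon=O\big(2^{-s}\log^{3/2}n\big)\cdot n\Delta.$$
Since $s=\Omega(\sqrt{\log n})$, the claim follows for all large $i$. ∎
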